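# Logarithmic Optimality Gaps for Appointment Scheduling with Unpunctual Patients under a Third Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling problem of Lipscomb, Liu and Kulkarni, in which $O(n)$ patients arrive independently and unpunctually at a single FIFO server whose rate is of order $n$. From a fluid control problem they obtain a schedule within $o(n)$ of the optimal expected profit. We replace the fluid problem by a Gaussian control problem. Rounding a near-optimal solution of it gives a schedule within $O(\log n)$ of the optimum, provided that the service times are i.i.d., of fixed shape, with positive variance and finite third moment. The unpunctuality distribution is arbitrary and may depend on the appointment time in any measurable way. If only the variance is finite, the gap is $o(\sqrt n)$. When the arrival time distribution functions are equicontinuous, we also identify the $\sqrt n$ term of the optimal profit. In their example with uniform unpunctuality, the fluid schedule loses $\Theta(\sqrt n)$, so no sharper analysis of that schedule could give our bound.

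## 1 Introduction

An outpatient clinic fixes its appointment times before it knows when patients will arrive or how long their consultations will last. Booking too densely causes waiting and overtime, and booking too sparsely leaves the doctor idle. In a session with about $n$ patients, random arrivals and service times move the workload by about $\sqrt n$ consultations. A schedule designed for the mean flow does not protect against these fluctuations.

Lipscomb, Liu and Kulkarni [18] formulate the choice of a schedule as a queueing control problem (QCP) with time-dependent unpunctuality, and approximate it by a fluid control problem (FCP). Their main theorem [18, Theorem 4.16] states that the schedule built from an optimal fluid profile has optimality gap $o(n)$. It assumes that the unpunctuality distribution is piecewise continuous in the appointment time. Under further conditions, the profit of this schedule is within $O(\sqrt n)$ of the fluid value [18, Theorem 4.18].

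In this work, we keep their continuous control variable and add to the fluid input a Gaussian process whose covariance is determined by the control. We call the result the Gaussian control problem (GCP). Throughout, at most $Mn$ patients are booked, and the service times are rescaled copies of one random variable with positive finite variance.

We make two contributions.

1. For every unpunctuality distribution, a near-optimal GCP solution can be rounded to a schedule with gap $O(\log n)$ if service times have a finite third moment, and with gap $o(\sqrt n)$ otherwise (Theorem 4.7). The logarithmic bound covers the exponential and log-normal service times simulated in [18].
2. For equicontinuous arrival time distribution functions, the optimal profit is $nJ^*-\gamma\sqrt n+o(\sqrt n)$. Here $J^*$ is the fluid value and $\gamma$ is the value of a variational problem that does not involve $n$ (Theorem 4.8). In the uniform example of [18], the fluid schedule misses the optimum by $\Theta(\sqrt n)$ (Proposition 4.9).

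## 2 Brief Literature Review

Queueing analysis of appointment systems goes back to Bailey [3], and [18] surveys the work on unpunctuality. We discuss only asymptotic results and the methods that we borrow.

Armony, Atar and Honnappa [2] treat punctual patients with no-shows. Their schedules are optimal in fluid scale and, in the limit of a long horizon, in diffusion scale. Huang, Mandelbaum and Momčilović [16] combine a fluid solution with a diffusion refinement for a different appointment model, with soft capacity and newsvendor penalties. Della Corte and Mandjes [12] study large deviations of scheduled unpunctual arrivals. For queues with i.i.d. arrival times, [15] obtains fluid and diffusion limits, and [8] gives a pathwise approximation with error $O(n^{1/4}\sqrt{\log n})$ under exponential moments.

Pathwise couplings in the style of [17] cannot give a logarithmic error under a third moment condition, since the largest service requirement may be a power of $n$. We therefore compare expectations directly. We use the smooth maximum and Gaussian interpolation as in [9], Slepian–Stein interpolation as in [10], and Lindeberg replacement in random order as in [13]. See [11] for recent work on Gaussian approximation in high dimensions. Our additional step is to sort the candidates for a maximum by their distance in time from the perturbed arrival. Our rounding is the Beck–Fiala method [5], with the mean-preserving steps used in dependent rounding [14].

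The closest works are [18] and [2]. In contrast to them, our main bound holds at a fixed horizon and lies far below the diffusion scale.

## 3 Queueing Model

We use the model of [18]. A schedule $\mathbf a=(a_1,\dots,a_m)$, $m\ge0$, is a list of times in $[0,T]$. Patient $i$ arrives at $T_i=a_i+U_i$. The $U_i$ are independent, with $P(U_i\le t)=F(t,a_i)$. We assume only that $F$ is Borel measurable, and we allow no-shows, $U_i=+\infty$. Write
$$G_a(t)=F(t-a,a)$$
for the arrival time distribution function of a patient booked at $a$.

The doctor starts at time $0$ and serves in order of arrival, with ties broken by index. Patients arriving after $T$ are turned away. The service times $\nu_i$ are i.i.d. and independent of the arrivals. Let $E(T)$ be the number of admitted patients, $Q(t)$ the number in the system, $I(T)$ the idle time in $[0,T]$, and $O(T)$ the overtime. The clinic earns a reward for each admitted patient and pays linear costs for waiting, idleness and overtime.

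## 4 Asymptotic Framework

**Assumption 4.1.** Fix $M,\mu,c_w,c_i,c_o>0$ and $r\ge0$. In the $n$th system, $n\ge2$:

- (i) At most $Mn$ patients are booked.
- (ii) $\nu_i=\xi_i/(n\mu)$, where the $\xi_i$ are copies of a fixed $\xi\ge0$ with mean $1$ and variance $\sigma^2\in(0,\infty)$.
- (iii) The reward is $r$, and the waiting, idle and overtime cost rates are $c_w$, $nc_i$ and $nc_o$.

This is the scaling of [18], without lower-order perturbations of the parameters and with the shape of the service distribution held fixed. The QCP has objective and value
$$\mathcal J^n(\mathbf a)=\mathbb E\Big[rE(T)-c_w\int_0^\infty Q(t)\,dt-nc_iI(T)-nc_oO(T)\Big],\qquad V^n=\sup_{\mathbf a}\mathcal J^n(\mathbf a).$$
The *gap* of a schedule is $V^n-\mathcal J^n(\mathbf a)$.

Constants $C$ may depend on $T$ and on the data in Assumption 4.1. They never depend on $n$, $F$ or the schedule. The supremum norm is $\|\cdot\|$. Errors are measured by
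$$\rho_n=\sum_{i=0}^{\lceil\log_2n\rceil}\mathbb E\big[\xi^2\min(\xi,2^{i/2})\big].$$
Always $\log n\le C\rho_n$, and $\rho_n=o(\sqrt n)$ by dominated convergence. Moreover,
$$\rho_n=\begin{cases}O(\log n)&\text{if }\mathbb E\xi^3<\infty,\\ O(n^{(1-\delta)/2})&\text{if }\mathbb E\xi^{2+\delta}<\infty,\ 0<\delta<1.\end{cases}$$

### 4.1 Heavy Traffic Gaussian Approximation

For a bounded Borel path $x$ on $[0,T]$, put
$$y_x(t)=\sup_{0\le s\le t}(\mu s-x(s))^+,\qquad q_x(t)=x(t)-\mu t+y_x(t)\ge0,$$
$$\Pi(x)=rx(T)-c_w\int_0^Tq_x(t)\,dt-\frac{c_w}{2\mu}q_x(T)^2-\frac{c_i}{\mu}y_x(T)-\frac{c_o}{\mu}q_x(T).$$
Since $y_x$ and $q_x$ are convex and Lipschitz in $x$, the functional $\Pi$ is concave and
$$|\Pi(x)-\Pi(x')|\le C(1+\|x\|+\|x'\|)\,\|x-x'\|.\tag{1}$$

An *appointment profile* is a measure $A$ on $[0,T]$ of mass at most $M$. Let $\mathcal A$ be the set of profiles. A schedule has the profile $A_{\mathbf a}=n^{-1}\sum_i\delta_{a_i}$. Define
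$$H_A(t)=\int G_a(t)\,A(da),\qquad \Gamma_A(s,t)=\int\big[(1+\sigma^2)G_a(s\wedge t)-G_a(s)G_a(t)\big]A(da).$$
Let $Z_A$ be a centered Gaussian process with covariance $\Gamma_A$, in the version described in Appendix A. Set
$$J(A)=\Pi(H_A),\qquad J_n(A)=\mathbb E\,\Pi\big(H_A+n^{-1/2}Z_A\big).$$

We first express the profit through the workload, using Brumelle's argument [7].

**Lemma 4.2.** *Let $X(t)=\sum_i\xi_i1_{\{T_i\le t\}}$. Then*
$$\mathcal J^n(\mathbf a)=n\,\mathbb E\,\Pi(X/n)-\frac{c_w(1-\sigma^2)}{2\mu}H_{A_{\mathbf a}}(T).$$

**Remark 4.3.** If $p=\inf_aG_a(T)>0$, the booking cap is inactive for large $M$. Indeed, put $h=H_{A_{\mathbf a}}(T)\ge pm/n$. Lemma 4.2 and Jensen's inequality bound $\mathcal J^n(\mathbf a)/n$ by a fixed multiple of $h$ minus $c_w((h-\mu T)^+)^2/(2\mu)$. For large $h$ this is below the value $-c_iT$ of the empty schedule.

**Proposition 4.4.** *Under Assumption 4.1, every schedule satisfies*
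$$|\mathcal J^n(\mathbf a)-nJ_n(A_{\mathbf a})|\le C\rho_n.$$

### 4.2 Gaussian Control Problem (GCP)

**Definition 4.5 (GCP).** The GCP is to maximize $J_n(A)$ over $A\in\mathcal A$. Its value is $J_n^*=\sup_{A\in\mathcal A}J_n(A)$.

Removing the noise gives the FCP of [18], here with the booking cap and with mass at time $0$ permitted. Its value is $J^*=\sup_{A\in\mathcal A}J(A)$. Jensen's inequality, (1) and (A.1) give
$$0\le J(A)-J_n(A)\le Cn^{-1/2}.\tag{2}$$
The GCP uses only the first two moments of the service time.

### 4.3 Asymptotically Optimal Schedules

Let $A\in\mathcal A$ and $m=\lfloor nA([0,T])\rfloor$. The *quantile rule* of [18] books patient $k\le m$ at
$$\inf\{t:A([0,t])/A([0,T])\ge k/m\}.$$
We will show that it is accurate enough when
$$\text{the total variation of }a\mapsto G_a(t)\text{ is bounded uniformly in }t\in[0,T].\tag{3}$$
Condition (3) holds for every time-homogeneous unpunctuality distribution, because $G_a(t)$ is then monotone in $a$.

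For general $F$ we construct a random schedule $\mathbf a(A)$ as follows. If $m\le1$, book nobody. Otherwise:

1. Let $\lambda$ be the multiple of $A$ with mass $m$. Put $\Lambda(t)=\int G_a(t)\lambda(da)$ for $t\in\mathbb R$, and $\Lambda(\infty)=m$.
2. For an arrival time $T_a\sim G_a$ and an independent uniform variable $V$ on $(0,1)$, set
$$\tau_a=\Lambda(T_a-)+V\big(\Lambda(T_a)-\Lambda(T_a-)\big).$$
Call $\lceil\tau_a\rceil$ the patient's *cell*, and put $p_a(I)=P(\lceil\tau_a\rceil\in I)$.
3. Let $w_a$ be the vector with entries
$$|I|^{-1/8}p_a(I)\quad\text{and}\quad(|I||I'|)^{-1/8}p_a(I)p_a(I'),$$
where $I,I'$ range over the dyadic intervals $\{u2^i+1,\dots,(u+1)2^i\}$ contained in $\{1,\dots,m\}$.
4. By Lemma A.1, replace $\lambda$ by a finitely supported measure with the same mass and the same integral of $w_a$, carried by the set where (A.4) holds.
5. Round its weights to integers by Lemma A.2. These integers are the numbers of patients booked at its support points.

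**Proposition 4.6.** *Under Assumption 4.1, for all $A,A'\in\mathcal A$:*

- *(i) $n\,|\mathbb E J_n(A_{\mathbf a(A)})-J_n(A)|\le C\log n$.*
- *(ii) $n\,|J_n(A)-J_n(A')|\le C\big(\log n+n\|H_A-H_{A'}\|+n\|\Gamma_A-\Gamma_{A'}\|\big)$.*

**Theorem 4.7 (Optimality gap).** *Under Assumption 4.1, for every $F$ and every $n\ge2$,*
$$|V^n-nJ_n^*|\le C\rho_n.$$
*If $J_n(A)\ge J_n^*-\rho_n/n$, then*
$$0\le V^n-\mathbb E\,\mathcal J^n(\mathbf a(A))\le C\rho_n.$$
*In particular, if $\mathbb E\xi^3<\infty$, the expected gap is at most $C\log n$, and some outcome of the rounding is a deterministic schedule with gap at most $C\log n$.*

*Under (3), the quantile rule applied to $A$ also has gap $O(\rho_n)$, with a constant that depends in addition on the bound in (3).*

Together with (2), the theorem gives $V^n=nJ^*+O(\sqrt n)$ with no regularity condition on $F$.

We next identify the $\sqrt n$ term. Suppose that the family $\{G_a\}$ is equicontinuous on $[0,T]$, as it is when the unpunctuality densities are uniformly bounded. By the Arzelà–Ascoli theorem, the uniform closure $\mathcal K$ of $\{(H_A,\Gamma_A):A\in\mathcal A\}$ is compact. Hence
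$$\mathcal K^*=\{(H,\Gamma)\in\mathcal K:\Pi(H)=J^*\}$$
is nonempty. Write $Z_\Gamma$ for the continuous centered Gaussian process with covariance $\Gamma$, and put
$$D_H(z)=\lim_{\varepsilon\downarrow0}\frac{\Pi(H)-\Pi(H+\varepsilon z)}{\varepsilon}.$$
The limit exists by concavity and (1). Such directional derivatives of the reflection map go back to Mandelbaum and Massey [19].

**Theorem 4.8 (Second-order expansion).** *Suppose that Assumption 4.1 holds and $\{G_a\}$ is equicontinuous on $[0,T]$.*

- *(i) $V^n=nJ^*-\gamma\sqrt n+o(\sqrt n)$, where*
$$\gamma=\inf_{(H,\Gamma)\in\mathcal K^*}\ \inf_{u\ge0,\ A\in\mathcal A}\mathbb E\,D_H\big(u(H_A-H)+Z_\Gamma\big)\in[0,\infty).$$
- *(ii) Suppose also that $\mathcal K^*$ is a single pair $(H,\Gamma)$. Let $A_n$ maximize the concave function $A\mapsto\mathbb E\,\Pi(H_A+n^{-1/2}Z_\Gamma)$ to within $o(n^{-1/2})$. Then $\mathbf a(A_n)$ has expected gap $o(\sqrt n)$.*

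#### 4.3.1 Special Case: Uniform Unpunctuality

Consider the example of [18, Section 4.2.2]. The unpunctuality is uniform on $[-\alpha,\beta]$ with $\alpha,\beta>0$, the horizon is $T=N(\alpha+\beta)$ for an integer $N$, and $r\le c_o/\mu$. Take $M\ge\mu T$. The optimal fluid profile $A^*$ puts mass $\mu(\alpha+\beta)$ at each of the points $\alpha+k(\alpha+\beta)$, $0\le k<N$.

**Proposition 4.9.** *In this example, under Assumption 4.1, the schedule of [18], that is, the quantile rule applied to $A^*$, has gap $\Theta(\sqrt n)$.*

The proof gains order $\sqrt n$ by moving all appointments earlier by order $n^{-1/2}$. The doctor then starts with a small queue, in the spirit of Bailey's rule [3].

#### 4.3.2 Special Case: Normal Unpunctuality

The computations in [18] produce block schedules for normal unpunctuality. A small number of blocks is also nearly optimal in the stochastic problem.

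**Corollary 4.10.** *Suppose that Assumption 4.1 holds and $\mathbb E\xi^3<\infty$. Suppose that the functions $a\mapsto G_a(t)$, $t\in[0,T]$, extend to uniformly bounded analytic functions on one complex neighborhood of $[0,T]$. Then some schedule with $O(\log n)$ distinct appointment times has gap $O(\log n)$. Here the constants depend on $F$.*

The hypothesis on $G_a$ holds for normal unpunctuality whose mean and positive standard deviation are analytic in $a$. This includes the normal parametric drift model of [18].

## 5 Conclusion

Under Assumption 4.1 and a third moment condition, adding a Gaussian term to the fluid problem reduces the optimality gap to $O(\log n)$, uniformly over unpunctuality distributions. The fluid schedule can lose order $\sqrt n$.

We have not shown that the logarithm is necessary, and our proof does not cover deterministic service times. The GCP need not be concave, because its covariance depends on the control, and we make no claim about the complexity of solving it. Theorem 4.8(ii) gives a concave substitute with a weaker guarantee.

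## References

1. R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
2. M. Armony, R. Atar and H. Honnappa. Asymptotically optimal appointment schedules. *Math. Oper. Res.* 44, 2019.
3. N. Bailey. A study of queues and appointment systems in hospital out-patient departments, with special reference to waiting-times. *J. Roy. Statist. Soc. B* 14, 1952.
4. C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134, 2006.
5. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.
6. P. Billingsley. *Convergence of Probability Measures*. Wiley, 1999.
7. S. Brumelle. On the relation between customer and time averages in queues. *J. Appl. Probab.* 8, 1971.
8. P. Chakraborty and H. Honnappa. Strong embeddings for transitory queueing models. arXiv:1906.06740.
9. S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
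10. V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2013.
11. V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
12. S. Della Corte and M. Mandjes. Sample-path large deviations for scheduled arrival processes with unpunctuality. arXiv:2607.12666.
13. H. Deng and C.-H. Zhang. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* 48, 2020.
14. R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM* 53, 2006.
15. H. Honnappa, R. Jain and A. Ward. A queueing model with independent arrivals, and its fluid and diffusion limits. *Queueing Syst.* 80, 2015.
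16. J. Huang, A. Mandelbaum and P. Momčilović. QED appointments. SSRN 5699005.
17. J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 1975.
18. N. Lipscomb, X. Liu and V. G. Kulkarni. Asymptotically optimal appointment scheduling in the presence of patient unpunctuality. arXiv:2412.18215.
19. A. Mandelbaum and W. Massey. Strong approximations for time-dependent queues. *Math. Oper. Res.* 20, 1995.

## A Mathematical Pre-requisites

**Gaussian oscillations.** Let $Z$ be a centered Gaussian process with
$$\mathbb E(Z(t)-Z(s))^2\le(1+\sigma^2)|\Lambda(t)-\Lambda(s)|$$
for a bounded nondecreasing $\Lambda$. Then $Z$ has a version that is a continuous function of $\Lambda(t)$, and we always use this version. Suppose that $\Lambda$ varies by at most $v$ on each of the sets $D_1,\dots,D_K$. Dudley's bound and the Borell–TIS inequality [1, Chapters 1–2] give
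$$\Big\|\max_k\sup_{s,t\in D_k}|Z(t)-Z(s)|\Big\|_{L^4}\le C\sqrt{v\log(K+1)}.\tag{A.1}$$
This applies to $Z_A$ with $\Lambda=H_A$. Adjoining an initial point at which both vanish gives $\mathbb E\|Z_A\|^4\le CA([0,T])^2$.

**The smooth maximum.** For $f,x\in\mathbb R^{m+1}$, indexed by $0,\dots,m$, put
$$\Phi(x)=\log\sum_je^{f_j-x_j},\qquad\pi_x(j)=e^{f_j-x_j-\Phi(x)}.$$
Then
$$0\le\Phi(x)-\max_j(f_j-x_j)\le\log(m+1),\qquad\pi_{x+z}\le e^{2\|z\|}\pi_x.\tag{A.2}$$
Up to sign, $\nabla^k\Phi(x)[v_1,\dots,v_k]$ is the joint cumulant of $v_1,\dots,v_k$ under $\pi_x$.

Let $W,W'$ be independent centered Gaussian vectors, and put $W_\theta=x+\sqrt\theta\,W'+\sqrt{1-\theta}\,W$. Gaussian integration by parts gives, as in [9],
$$\frac{d}{d\theta}\mathbb E\Phi(W_\theta)=\frac14\sum_{j,j'}\mathbb E[\pi_{W_\theta}(j)\pi_{W_\theta}(j')]\big(\operatorname{Var}(W'_j-W'_{j'})-\operatorname{Var}(W_j-W_{j'})\big).\tag{A.3}$$

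**Cells.** In Section 4.3, if $a$ is drawn from $\lambda/m$, then $\tau_a$ is uniform on $(0,m)$ by the randomized probability integral transform. Thus $\int p_a(\{k\})\lambda(da)=1$ for $k=1,\dots,m$.

Clearly $T_a\le t$ implies $\tau_a\le\Lambda(t)$. The converse can fail only if $\tau_a$ is one of the countably many levels at which $\Lambda$ is flat. Hence, for $\lambda$-almost every $a$, almost surely
$$\tau_a\in(0,m]\quad\text{and}\quad1_{\{T_a\le t\}}=1_{\{\tau_a\le\Lambda(t)\}}\ \text{ for all }t.\tag{A.4}$$

**Lemma A.1 (Richter–Tchakaloff; see [4]).** *Given a finite measure and $d$ integrable functions, there is a nonnegative measure with at most $d$ atoms that gives these functions the same integrals. The atoms can be chosen in any prescribed set of full measure.*

**Lemma A.2 (after [5, 14]).** *Let $x_a\ge0$ be finitely many weights with integer sum, and let $w_a$ be vectors with $\|w_a\|_1\le B$. There are random integers $z_a\ge0$ with $\mathbb Ez_a=x_a$ such that, always,*
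$$\sum_az_a=\sum_ax_a,\qquad\Big\|\sum_a(z_a-x_a)w_a\Big\|\le2B.$$

*Proof.* Start from $z=x$. Let $\mathcal F$ be the set of indices with nonintegral $z_a$. If $\mathcal F$ is nonempty, then $|\mathcal F|\ge2$. Call a coordinate $k$ active if $\sum_{a\in\mathcal F}|w_a(k)|>2B$. Fewer than $|\mathcal F|/2$ coordinates are active. So some nonzero direction supported on $\mathcal F$ preserves $\sum z_a$ and all active coordinates of $\sum z_aw_a$.

Move along this direction or its opposite until another weight becomes integral. Choose the two probabilities so that the move has mean zero, and repeat. Each weight stays between $\lfloor x_a\rfloor$ and $\lceil x_a\rceil$. A coordinate does not change while it is active, and changes by at most $2B$ afterwards. ∎

## B Mathematical Proofs

**Proof of Lemma 4.2.** Put $x=X/n$. The workload, in time units, equals $q_x(t)/\mu$ on $[0,T]$ and then decreases at unit rate. Also $I(T)=y_x(T)/\mu$ and $O(T)=q_x(T)/\mu$.

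Let $d_i$ be the time that an admitted patient $i$ waits, after time $0$, before entering service. This patient contributes $d_i+\nu_i$ to $\int_0^\infty Q$, and $\nu_id_i+\nu_i^2/2$ to the integral of the workload. Under FIFO, $\nu_i$ is independent of $(T_i,d_i)$. Taking expectations and eliminating $\mathbb E\sum d_i$ gives
$$\mathbb E\int_0^\infty Q\,dt=n\,\mathbb E\Big[\int_0^Tq_x\,dt+\frac{q_x(T)^2}{2\mu}\Big]+\frac{1-\sigma^2}{2n\mu}\mathbb E[E(T)].$$
Finally, $\mathbb E[E(T)]=\mathbb EX(T)=nH_{A_{\mathbf a}}(T)$. ∎

The proof of Proposition 4.4 needs three lemmas. The first reduces the profit to expected maxima. For any path $X$, put
$$Y_t(X)=\sup_{0\le s\le t}(n\mu s-X(s))^+.$$

**Lemma B.1.** *Let $X,X'$ be random paths with $\mathbb E\|X-\Lambda\|^2+\mathbb E\|X'-\Lambda\|^2\le Cn$, where $\Lambda$ is deterministic and $\|\Lambda\|\le Mn$. Then*
$$n|\mathbb E\Pi(X/n)-\mathbb E\Pi(X'/n)|\le C\Big(1+\|\mathbb EX-\mathbb EX'\|+\sup_t|\mathbb EY_t(X)-\mathbb EY_t(X')|\Big).$$

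*Proof.* Apart from $q_x(T)^2$, the functional $\Pi$ is affine in $(x,y_x)$. With $q_0=q_{\Lambda/n}(T)\le C$, write
$$q_x(T)^2=2q_0q_x(T)-q_0^2+(q_x(T)-q_0)^2.$$
For $x=X/n$ and $x=X'/n$, the last term has mean at most $C/n$. ∎

Suppose that $X(s)=h(s)+x_{j(s)}$, where $h$ and $j:[0,T]\to\{0,\dots,m\}$ are deterministic and $x_0=0$. Grouping the times $s$ by the value of $j(s)$ gives
$$Y_t(X)=\max_{0\le j\le m}(f_j-x_j),\tag{B.1}$$
where the $f_j\in[-\infty,\infty)$ do not depend on $x$, and $f_0$ is finite. Our bounds are uniform over finite $f$, so they extend to these $f$ by monotone convergence.

The second lemma makes the service times Gaussian.

**Lemma B.2.** *Let $\eta_k$ be i.i.d. copies of a variable $\eta$ with mean $0$ and variance $1$, and let $g_k$ be i.i.d. standard normal. For every $f\in\mathbb R^{m+1}$,*
$$\Big|\mathbb E\max_j\Big(f_j+\sum_{k\le j}\eta_k\Big)-\mathbb E\max_j\Big(f_j+\sum_{k\le j}g_k\Big)\Big|\le C\sum_{i\ge0:\,2^i\le m}\Big(1+\mathbb E\big[\eta^2\min(|\eta|,2^{i/2})\big]\Big),$$
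*where $C$ depends only on the law of $\eta$.*

*Proof.* **Step 1: interpolation.** Let the $\zeta_k$ be i.i.d., distributed as $g_1$ with probability $\theta$ and as $\eta$ otherwise. Let $S_j$ be their partial sums, and put $\psi(\theta)=\mathbb E\max_j(f_j+S_j)$. Fix $k\in\{1,\dots,m\}$. For $d\ge0$ define
$$R_d=\max_{j\ge k+d}(f_j+S_j-S_k),\qquad L_d=\max_{j\le k-1-d}(f_j+S_j-S_{k-1}),$$
with $\max\emptyset=-\infty$. We suppress the dependence on $k$. The families $(R_d)$ and $(L_d)$ and the step $\zeta_k$ are independent, and
$$\max_j(f_j+S_j)=S_{k-1}+L_0+(\zeta_k+R_0-L_0)^+.$$
Differentiating the product measure gives
$$\psi'(\theta)=\sum_k\mathbb E\varphi(R_0-L_0),\qquad\varphi(x)=\mathbb E(x+g_1)^+-\mathbb E(x+\eta)^+.$$

**Step 2: decomposition by distance.** Let $\alpha_d$ and $\beta_d$ be the laws of $R_d$ and $-L_d$, taken to be the zero measure when the index set is empty. Put
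$$r_d=P(R_0>R_d),\qquad l_d=P(L_0>L_d),\qquad b_d(\theta)=\sup_x|\mathbb E\varphi(x+S_d)|.$$
The signed measure $\alpha_0-\alpha_d$ has total variation at most $2r_d$.

For $d<d'$, the first $d$ steps after $k$ are a common independent summand of $R_d$ and $R_{d'}$. Hence $\alpha_d-\alpha_{d'}$ is the convolution of the law of $S_d$ with a signed measure of total variation at most $2P(R_d>R_{d'})\le2r_{d'}$. The same statements hold for $\beta$ and $l$.

Let $d_i=2^i-1$. Since $\alpha_d=\beta_d=0$ for $d\ge m$, telescoping the products $(\alpha_0-\alpha_{d_i})*(\beta_0-\beta_{d_i})$ gives
$$\alpha_0*\beta_0=\sum_{2^i\le m}\Big[(\alpha_{d_i}-\alpha_{d_{i+1}})*(\beta_0-\beta_{d_{i+1}})+(\alpha_0-\alpha_{d_i})*(\beta_{d_i}-\beta_{d_{i+1}})\Big].$$
Therefore
$$|\mathbb E\varphi(R_0-L_0)|\le8\sum_{2^i\le m}b_{d_i}(\theta)\,r_{d_{i+1}}l_{d_{i+1}}.$$
By independence, $r_dl_d=P(R_0>R_d,\ L_0>L_d)$. On this event every maximizer of $f_j+S_j$ lies in $[k-d,k+d-1]$. So $\sum_kr_dl_d\le2d$, and
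$$|\psi'(\theta)|\le32\sum_{2^i\le m}2^i\,b_{d_i}(\theta).\tag{B.2}$$

**Step 3: a Fourier bound.** Let $\chi$ be the characteristic function of $\eta$. The function $\varphi$ is continuous. It is integrable because $\eta$ and $g_1$ have equal means and finite variances. Its Fourier transform satisfies
$$|\hat\varphi(u)|=\frac{|\chi(u)-e^{-u^2/2}|}{u^2}\le\min\Big\{\frac2{u^2},\ \mathbb E\big[\eta^2\min(|u\eta|,1)\big]+u^2\Big\}.$$
By Fourier inversion,
$$b_d(\theta)\le\int|\hat\varphi(u)|\,\big|\theta e^{-u^2/2}+(1-\theta)\chi(u)\big|^d\,du.$$
Choose $u_0\in(0,1]$ such that $|\chi(u)|\le e^{-u^2/4}$ for $|u|\le u_0$. On that range the last factor is at most $2e^{-(d+1)u^2/4}$. For $|u|>u_0$ it is at most $(1-\theta c_0)^d$, where $c_0=1-e^{-u_0^2/2}$, and the integral of this over $\theta\in[0,1]$ is at most $1/(c_0(d+1))$. Thus
$$\int_0^1b_d(\theta)\,d\theta\le\frac C{d+1}\Big(1+\mathbb E\big[\eta^2\min(|\eta|,\sqrt{d+1})\big]\Big).$$
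Integrating (B.2) completes the proof. ∎

The third lemma makes the arrival fluctuations Gaussian. Let $e_k\in\mathbb R^{m+1}$ be the step vector $e_k(j)=1_{\{k\le j\}}$.

**Lemma B.3.** *Let $m\ge2$. Let $\kappa_1,\dots,\kappa_m$ be independent with values in $\{1,\dots,m\}$, and suppose that $\sum_iP(\kappa_i=k)=1$ for every $k$. Let $g_1,\dots,g_m$ be standard normal, independent of each other and of the $\kappa_i$. Put*
$$X_i=(1+\sigma g_i)e_{\kappa_i}-\mathbb Ee_{\kappa_i},\qquad S=\sum_iX_i.$$
*If $Z$ is centered Gaussian with the covariance of $S$, then for every $f\in\mathbb R^{m+1}$,*
$$\big|\mathbb E\max_j(f_j-S_j)-\mathbb E\max_j(f_j-Z_j)\big|\le C\log m,$$
*where $C$ depends only on $\sigma>0$.*

*Proof.* **Step 1: interpolation.** Take $Z$ independent of everything else. We may write $Z=Z^0+\sigma B$, where $Z^0$ is Gaussian with the covariance of $\sum_ie_{\kappa_i}$ and $B$ is an independent standard Gaussian random walk. Put
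$$W=\sqrt\theta\,S+\sqrt{1-\theta}\,Z,\qquad W^i=W-\sqrt\theta\,X_i.$$
By (A.2), it suffices to bound $|\frac d{d\theta}\mathbb E\Phi(W)|$ by $C\log m$ for $0<\theta<1$.

Let $X_i'$ be an independent copy of $X_i$. Gaussian integration by parts gives
$$\frac d{d\theta}\mathbb E\Phi(W)=\frac12\sum_i\mathbb E\Big(\theta^{-1/2}\nabla\Phi(W)[X_i]-\nabla^2\Phi(W)[X_i',X_i']\Big).$$
Expand around $W^i$. The first-order terms have mean zero and the second-order terms cancel. With $z_{i,u}=u\sqrt\theta\,X_i$, what remains is
$$\frac{\sqrt\theta}2\sum_i\int_0^1\mathbb E\Big((1-u)\nabla^3\Phi(W^i+z_{i,u})[X_i,X_i,X_i]-\nabla^3\Phi(W^i+z_{i,u})[X_i,X_i',X_i']\Big)du.\tag{B.3}$$

Given all the $\kappa_h$ and $Z^0$, the vector $W$ equals a constant plus $\sigma\sum_kb_ke_k$, where
$$b_k=\sqrt\theta\sum_{h:\kappa_h=k}g_h+\sqrt{1-\theta}\,(B_k-B_{k-1}).$$
The $b_k$ are conditionally independent centered normals, with variances $v_k=\theta\,\#\{h:\kappa_h=k\}+1-\theta$. Write $b(I)$ and $v(I)$ for the sums over $k\in I$. Define $b^i$ and $v^i$ in the same way for $W^i$, omitting patient $i$.

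Let $\ell_0=\lceil160\log m\rceil$. Let $\Omega$ be the event that every interval $I$ of at least $\ell_0$ cells contains between $|I|/2+1$ and $2|I|$ of the $\kappa_h$. Chernoff's bounds give
$$P(\Omega^c)\le2m^2e^{-\ell_0/32}\le m^{-2}.$$
Let $\Omega_i\supset\Omega$ be the event that every such interval contains at least $|I|/2$ of the $\kappa_h$ with $h\ne i$.

Below, sums over $\ell$ run over the numbers $\ell_0,2\ell_0,4\ell_0,\dots$ that are smaller than $m$. There are at most $\log_2m$ of them. For each such $\ell$ and each cell $k$, fix an interval $I_{k,\ell}\subset\{1,\dots,m\}$ of $\ell$ cells that contains $k$.

**Step 2: third derivatives.** For a nonempty set $\mathcal S$ of at most five cells, put $N_\ell(\mathcal S)=\{j:\operatorname{dist}(j,\mathcal S)\le\ell\}$ and
$$\Theta(\mathcal S)=m^{-2}+\mathbb E\pi_W(N_{\ell_0})+\sum_\ell\frac1\ell\sum_{k\in\mathcal S}\mathbb E\Big[\pi_W(N_{2\ell})\Big(1+\frac{b(I_{k,\ell})^2}\ell\Big)\Big].$$
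We claim that for deterministic $z$ and $k_1,k_2,k_3\in\mathcal S$,
$$\big|\mathbb E\nabla^3\Phi(W^i+z)[e_{k_1},e_{k_2},e_{k_3}]\big|\le Ce^{2\|z\|}\Theta(\mathcal S).\tag{B.4}$$
The integrand is bounded, so $\Omega_i^c$ contributes at most $Cm^{-2}$.

Let $\Phi_\ell$ be the smooth maximum over $j\notin N_\ell$, and let $\pi^\ell$ be the associated probability vector. Set both equal to zero if no such $j$ exists. Then
$$\Phi=(\Phi-\Phi_{\ell_0})+\sum_\ell(\Phi_\ell-\Phi_{2\ell}).$$
When nonzero, $\pi^\ell$ is $\pi$ conditioned on $N_\ell^c$, so $\pi^\ell(N_{2\ell})\le\pi(N_{2\ell})$. In all cases it follows that
$$\|\pi-\pi^{\ell_0}\|_1\le2\pi(N_{\ell_0}),\qquad\|\pi^\ell-\pi^{2\ell}\|_1\le2\pi(N_{2\ell}).$$
By the cumulant formula, the third derivative of $\Phi-\Phi_{\ell_0}$ in our directions is at most $C\pi(N_{\ell_0})$ in absolute value.

For the other terms, put $\Xi(x)=\nabla(\Phi_\ell-\Phi_{2\ell})(x)[e_{k_1}]$. Then $|\Xi(x)|\le2\pi_x(N_{2\ell})$, and $\Xi$ depends only on the coordinates outside $N_\ell$. On these coordinates, $e_{k'}=e_k$ whenever $k\in\mathcal S$ and $k'\in I_{k,\ell}$. Hence, on $\Xi$ and its derivatives, the operator
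$$\sum_{k'\in I_{k,\ell}}v^i_{k'}\frac{\partial}{\partial b^i_{k'}}$$
acts as $\sigma v^i(I_{k,\ell})$ times differentiation along $e_k$.

Condition on $Z^0$ and $(\kappa_h)_{h\ne i}$, and work on $\Omega_i$. With $I=I_{k_2,\ell}$ and $I'=I_{k_3,\ell}$, two Gaussian integrations by parts give, for the conditional expectations,
$$\mathbb E\nabla^2\Xi(W^i+z)[e_{k_2},e_{k_3}]=\mathbb E\Big[\Xi(W^i+z)\,\frac{b^i(I)b^i(I')-v^i(I\cap I')}{\sigma^2v^i(I)v^i(I')}\Big].$$
Since $v^i(I),v^i(I')\ge\ell/2$, the absolute value of the fraction is at most
$$\frac C\ell\Big(1+\frac{b^i(I)^2+b^i(I')^2}{\ell}\Big).$$
Using (A.2) to remove $z$, we obtain (B.4) with $(W^i,b^i)$ in place of $(W,b)$ in $\Theta$.

Finally, the event $\{|g_i|\le1\}$ has probability above $1/2$ and is independent of $(W^i,b^i)$. On it, $\pi_{W^i}\le C\pi_W$ and $b^i(I)^2\le2b(I)^2+2$. This proves (B.4).

**Step 3: summation over patients.** In (B.3), write the centering term $\mathbb Ee_{\kappa_i}$ in each of the three directions as an average over a fresh copy of $\kappa_i$. Together with the cells of $X_i$ and $X_i'$, these give a set $\mathcal S_i$ formed by five independent copies of $\kappa_i$.

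Condition on $X_i$, $X_i'$ and these copies, and apply (B.4). We have $\|z_{i,u}\|\le2+\sigma|g_i|$. The normal marks have all exponential moments and are independent of the cells. So (B.3) is at most $C\sum_i\mathbb E\Theta(\mathcal S_i)$ in absolute value. Note that $\Theta$ is a deterministic function of its argument.

Each cell has total probability one, so $\sum_iP(j\in N_d(\mathcal S_i))\le5(2d+1)$ for all $j$ and $d$. The deterministic weights
$$\omega_{j,\ell}(k)=\frac1\ell\sum_iP\big(j\in N_{2\ell}(\mathcal S_i),\ k\in\mathcal S_i\big)$$
therefore satisfy $\sum_k\omega_{j,\ell}(k)\le125$. Since $\pi_W$ is a probability vector,
$$\sum_i\mathbb E\Theta(\mathcal S_i)\le C\log m+\mathbb E\max_jV_j,\qquad V_j=\sum_\ell\sum_k\omega_{j,\ell}(k)\frac{b(I_{k,\ell})^2}\ell.$$

Condition on $\kappa=(\kappa_h)$ and suppose that $\Omega$ holds. For any choice of cells $(k_\ell)$, the Gaussian vector $\big(b(I_{k_\ell,\ell})/\sqrt\ell\big)_\ell$ has covariance entries between $0$ and $2\min(\ell,\ell')/\sqrt{\ell\ell'}$. The row sums, and hence the eigenvalues, are at most $12$. The dimension is at most $\log_2m$, so
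$$\mathbb E\Big[\exp\Big(\frac1{48}\sum_\ell\frac{b(I_{k_\ell,\ell})^2}\ell\Big)\Bigm|\kappa\Big]\le\sqrt m.$$
Now $V_j/125$ is dominated by a convex combination of such sums. Jensen's inequality gives $\mathbb E[e^{V_j/6000}\mid\kappa]\le\sqrt m$, and thus $\mathbb E[\max_jV_j\mid\kappa]\le C\log m$ on $\Omega$.

On $\Omega^c$, the bound $v(I)\le m$ gives $\mathbb E[\sum_jV_j\mid\kappa]\le Cm^2$. Since $P(\Omega^c)\le m^{-2}$, the proof is complete. ∎

**Proof of Proposition 4.4.** The case $m\le1$ follows from Lemma 4.2, (1) and (A.1). Let $m\ge2$, and form the cells for $\lambda=\sum_i\delta_{a_i}$. The process $X$ has mean $\Lambda=nH_{A_{\mathbf a}}$ and the same covariance as $Z=\sqrt n\,Z_{A_{\mathbf a}}$.

Symmetrization, followed by Doob's inequality in the order of arrival, gives
$$\mathbb E\|X-\Lambda\|^2\le16m(1+\sigma^2).$$
The same bound holds for $X^g(t)=\sum_i(1+\sigma g_i)1_{\{T_i\le t\}}$. The three paths $X$, $X^g$ and $\Lambda+Z$ have equal means. By Lemmas 4.2 and B.1, it suffices to compare their values of $\mathbb EY_t$.

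Given the arrival times, the service requirements listed in order of arrival are i.i.d. Apply (B.1) with $j(s)=h(s)$ equal to the number of arrivals by time $s$. Lemma B.2 with $\eta=(1-\xi)/\sigma$ and $m\le Mn$ yields
$$|\mathbb EY_t(X)-\mathbb EY_t(X^g)|\le C\rho_n.$$

Next let $\kappa_i$ be the cell of patient $i$, let $S$ be as in Lemma B.3, and put $j(s)=\lfloor\Lambda(s)\rfloor$. By (A.4),
$$\sup_s|X^g(s)-\Lambda(s)-S_{j(s)}|\le1+\max_k\sum_i|1+\sigma g_i|1_{\{\kappa_i=k\}}.$$
The exponential of each sum on the right has mean at most $\exp(\mathbb Ee^{|1+\sigma g_1|})$. So the right side has mean at most $C\log m$.

Let $\tilde Z$ be the centered Gaussian process on $[0,m]$ with the covariance of $x\mapsto\sum_i\xi_i1_{\{\tau_i\le x\}}$, where $\tau_i$ is the transformed arrival time of patient $i$. We may take $Z=\tilde Z\circ\Lambda$. By (A.1),
$$\mathbb E\sup_s|Z(s)-\tilde Z(j(s))|\le C\sqrt{\log m}.$$
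At the integers, $\tilde Z$ has the covariance of $S$. Since $Y_t$ is $1$-Lipschitz, (B.1) and Lemma B.3 give
$$|\mathbb EY_t(X^g)-\mathbb EY_t(\Lambda+Z)|\le C\log m.\qquad∎$$

For the rounding we need to know that two samples from $\pi$ are usually close.

**Lemma B.4.** *Let $m\ge2$ and $W=w+sB$, where $s>0$, $B$ is a standard Gaussian random walk, and the random vector $w$ is independent of $B$. Then*
$$\mathbb E\sum_{j,j'}\pi_W(j)\pi_W(j')|j-j'|^{1/4}\le Cs^{-1}\sqrt{\log m}.$$

*Proof.* For $1\le\ell\le m$, put
$$\Upsilon_j=(B_j-B_{j-\ell})1_{\{j\ge\ell\}}+(B_j-B_{j+\ell})1_{\{j+\ell\le m\}}.$$
Then $\operatorname{Var}\Upsilon_j\le2\ell$ and $\operatorname{Cov}(\Upsilon_j,B_j-B_{j'})\ge\ell\,1_{\{|j-j'|\ge\ell\}}$. Gaussian integration by parts gives
$$-\mathbb E\sum_j\pi_W(j)\Upsilon_j=s\sum_{j,j'}\mathbb E[\pi_W(j)\pi_W(j')]\operatorname{Cov}(\Upsilon_j,B_j-B_{j'}).$$
The left side is at most $\mathbb E\max_j|\Upsilon_j|\le C\sqrt{\ell\log m}$. Hence the pairs with $|j-j'|\ge\ell$ have expected weight at most $Cs^{-1}\sqrt{(\log m)/\ell}$. Multiply by $(2\ell)^{1/4}$ and sum over $\ell=1,2,4,\dots$. ∎

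**Proof of Proposition 4.6.** (i) Scaling a profile by $u$ scales $H_A$ by $u$ and $Z_A$ by $\sqrt u$. By (1) and (A.1), replacing $nA$ by $\lambda$ therefore changes $nJ_n$ by at most $C$. The same holds for replacing it by $0$ when $m\le1$. So assume $nA=\lambda$ and $m\ge2$.

Let $\lambda'$ be the counting measure of the rounded schedule. Dyadic intervals of one length are disjoint, so $\|w_a\|_1\le B_0+B_0^2$ with $B_0=\sum_{i\ge0}2^{-i/8}$. Every interval $I$ of cells is a disjoint union of dyadic intervals, with at most two of each length. Lemma A.2 thus gives
$$\Big|\int p_a(I)\,d(\lambda'-\lambda)\Big|\le C|I|^{1/8},\qquad\Big|\int p_a(I)^2\,d(\lambda'-\lambda)\Big|\le C|I|^{1/4}.\tag{B.5}$$
Put $\Delta_j=\int p_a(\{1,\dots,j\})\,d(\lambda'-\lambda)$. Then $\mathbb E\Delta=0$ and $|\Delta_j-\Delta_{j'}|\le C|j-j'|^{1/8}$.

Let $X=nH_A+\sqrt n\,Z_A$, and let $X'$ be the corresponding path for $\lambda'/n$. By (B.5), every cell has bounded mass under both $\lambda$ and $\lambda'$. As in the preceding proof, (A.4) and (A.1) let us replace $X$ and $X'$ by
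$$j(s)+W_{j(s)}\qquad\text{and}\qquad j(s)+\Delta_{j(s)}+W'_{j(s)},\qquad j(s)=\lfloor\Lambda(s)\rfloor,$$
at an expected uniform error of at most $C\sqrt{\log m}$.

Here $W$ is centered Gaussian, $W_0=0$, and its increment over an interval $I$ of cells has variance
$$\int\big[(1+\sigma^2)p_a(I)-p_a(I)^2\big]\,d\lambda.$$
Given $\lambda'$, the vector $W'$ is defined in the same way from $\lambda'$. We take $W$ independent of $(\lambda',W')$. Since each cell has $\lambda$-mass one, $W$ contains an independent summand $\sigma B$.

By (B.5), the increment variances of $W$ and $W'$ differ by at most $C|I|^{1/4}$. Given $\lambda'$, apply (A.3) and Lemma B.4 with $s=\sigma\sqrt{1-\theta}$. This yields
$$|\mathbb E\Phi(\Delta+W')-\mathbb E\Phi(\Delta+W)|\le C\sqrt{\log m}\int_0^1(1-\theta)^{-1/2}d\theta.$$
Next, $\mathbb E\nabla\Phi(W)[\Delta]=0$ by independence. Taylor's formula gives
$$\mathbb E\Phi(W+\Delta)-\mathbb E\Phi(W)=\int_0^1\frac{1-u}2\,\mathbb E\sum_{j,j'}\pi_{W+u\Delta}(j)\pi_{W+u\Delta}(j')(\Delta_j-\Delta_{j'})^2\,du,$$
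which lies in $[0,C\sqrt{\log m}]$ by Lemma B.4.

By (A.2) and (B.1), we conclude that $|\mathbb EY_t(X)-\mathbb EY_t(X')|\le C\log m$. Also $\|\mathbb EX-\mathbb EX'\|\le C$, because $\mathbb E\Delta=0$, and $\mathbb E\|X'-\Lambda\|^2\le Cn$. Lemma B.1 proves (i).

(ii) By (1), replacing $H_{A'}$ by $H_A$ changes $nJ_n(A')$ by at most $Cn\|H_A-H_{A'}\|$. Partition $[0,T]$ into at most $2Mn+1$ sets according to the integer part of $n(H_A+H_{A'})$. On each set, replace $\sqrt n\,Z_A$ and $\sqrt n\,Z_{A'}$ by their values at one chosen point. By (A.1), the expected uniform error is at most $C\sqrt{\log n}$.

Adjoin a coordinate $x_0=0$. By (B.1), (A.2) and (A.3), the resulting values of $\mathbb EY_t$ differ by at most $C\log n+n\|\Gamma_A-\Gamma_{A'}\|$. Apply Lemma B.1. ∎

**Proof of Theorem 4.7.** Proposition 4.4 gives $V^n\le nJ_n^*+C\rho_n$. The schedule $\mathbf a(A)$ respects the booking cap. So Propositions 4.4 and 4.6(i) give, for every $A\in\mathcal A$,
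$$V^n\ge\mathbb E\,\mathcal J^n(\mathbf a(A))\ge nJ_n(A)-C\rho_n.\tag{B.6}$$
These inequalities prove the assertions for general $F$.

Now assume (3), and let $\mathbf a$ be given by the quantile rule. Then $|nA_{\mathbf a}([0,t])-nA([0,t])|\le2$ for all $t$. The integrands defining $H_A$ and $\Gamma_A$ are bounded and have uniformly bounded variation in $a$. Integration by parts gives
$$n\|H_{A_{\mathbf a}}-H_A\|+n\|\Gamma_{A_{\mathbf a}}-\Gamma_A\|=O(1).$$
By Propositions 4.4 and 4.6(ii), uniformly in $A$,
$$\mathcal J^n(\mathbf a)=nJ_n(A)+O(\rho_n).\tag{B.7}$$
This proves the last assertion. ∎

**Proof of Theorem 4.8.** Put $\varepsilon=n^{-1/2}$. Suppose that $(H_n,\Gamma_n)\to(H,\Gamma)$ in $\mathcal K$. The increment bound of Appendix A holds throughout $\mathcal K$. By (A.1) and equicontinuity, the processes $Z_{\Gamma_n}$ are tight in $C[0,T]$, so they converge weakly to $Z_\Gamma$. Skorokhod's representation [6] and the fourth moment bound give versions with $\mathbb E\|Z_{\Gamma_n}-Z_\Gamma\|^2\to0$. By (1),
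$$\sup_{\|h\|\le M}\big|\mathbb E\Pi(h+\varepsilon Z_{\Gamma_n})-\mathbb E\Pi(h+\varepsilon Z_\Gamma)\big|=o(\varepsilon).\tag{B.8}$$

(i) Since $\rho_n=o(\sqrt n)$, Theorem 4.7 reduces the claim to $(J^*-J_n^*)/\varepsilon\to\gamma$.

Choose $\tilde A_n$ with $J_n(\tilde A_n)\ge J_n^*-1/n$. By (2), $J(\tilde A_n)\to J^*$. So every subsequence has a further subsequence along which $(H_{\tilde A_n},\Gamma_{\tilde A_n})$ converges to some $(H,\Gamma)\in\mathcal K^*$. Along it, (B.8) and concavity give
$$\begin{aligned}J^*-J_n^*&=\Pi(H)-\mathbb E\Pi(H_{\tilde A_n}+\varepsilon Z_\Gamma)+o(\varepsilon)\\&\ge\varepsilon\,\mathbb ED_H\big(\varepsilon^{-1}(H_{\tilde A_n}-H)+Z_\Gamma\big)+o(\varepsilon).\end{aligned}$$
Hence $\liminf(J^*-J_n^*)/\varepsilon\ge\gamma$.

Conversely, fix $(H,\Gamma)\in\mathcal K^*$, $u\ge0$ and $A\in\mathcal A$. Choose $A_n'$ whose pair is within $1/n$ of $(H,\Gamma)$. For large $n$, the profile $A_n''=(1-u\varepsilon)A_n'+u\varepsilon A$ is feasible. It satisfies
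$$H_{A_n''}=H+\varepsilon u(H_A-H)+O(1/n),\qquad\Gamma_{A_n''}\to\Gamma.$$
By (B.8), (1) and dominated convergence,
$$\frac{J^*-J_n(A_n'')}{\varepsilon}\to\mathbb ED_H\big(u(H_A-H)+Z_\Gamma\big).$$
Hence $\limsup(J^*-J_n^*)/\varepsilon\le\gamma$. Finally, (2) gives $0\le\gamma<\infty$.

(ii) The concave objective differs from $J$ by $O(\varepsilon)$ uniformly, so $J(A_n)\to J^*$. By compactness and uniqueness, the pairs of both $A_n$ and $\tilde A_n$ converge to $(H,\Gamma)$. Applying (B.8) to both sequences gives $J_n(A_n)\ge J_n(\tilde A_n)-o(\varepsilon)$. Now use (B.6) and Theorem 4.7. ∎

**Proof of Proposition 4.9.** Substituting $x(T)=\mu T+q_x(T)-y_x(T)$ gives
$$r\mu T-\Pi(x)=\Big(r+\frac{c_i}\mu\Big)y_x(T)+\Big(\frac{c_o}\mu-r\Big)q_x(T)+c_w\int_0^Tq_x\,dt+\frac{c_w}{2\mu}q_x(T)^2.\tag{B.9}$$
The right side is nonnegative and vanishes at $H_{A^*}(t)=\mu t$. So $J^*=r\mu T$.

Put $\varepsilon=n^{-1/2}$ and fix $u\ge0$. For large $n$, let $A_n^u$ be $A^*$ with every atom moved earlier by $\varepsilon u/\mu$. Then
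$$H_{A_n^u}(t)=\min(\mu t+\varepsilon u,\ \mu T),\qquad\Gamma_{A_n^u}\to\Gamma_{A^*}\text{ uniformly}.$$
Write $Z=Z_{A^*}$ and $R(t)=\max_{s\le t}(-Z(s))$. For $x=H_{A_n^u}+\varepsilon Z$, continuity of $Z$ gives
$$\frac{q_x(t)}\varepsilon\to Z(t)+\max(u,R(t))\quad(t<T),\qquad\frac{y_x(T)}\varepsilon\to\max\big(R(T)-u,\,-Z(T),\,0\big).$$
Also $q_x(T)=\varepsilon Z(T)+y_x(T)$. By (B.8), (B.9) and dominated convergence, $(J^*-J_n(A_n^u))/\varepsilon$ converges to
$$L(u)=\frac{c_i+c_o}\mu\,\mathbb E\max\big(R(T)-u,\,-Z(T),\,0\big)+c_w\int_0^T\mathbb E\max(u,R(t))\,dt.$$

The process $Z$ is a scaled Brownian motion plus independent scaled Brownian bridges on the $N$ consecutive intervals of length $\alpha+\beta$. On a short initial interval, the laws of $Z$ and of $Z(T-\cdot)-Z(T)$ are therefore absolutely continuous with respect to that of a scaled Brownian motion. Hence, almost surely, $R(t)>0$ for all $t>0$ and $R(T)>-Z(T)$. Dominated convergence gives
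$$L'(0+)=-\frac{c_i+c_o}\mu<0.$$

Choose $u>0$ with $L(u)<L(0)$. By (B.7), the fluid schedule earns $nJ^*-L(0)\sqrt n+o(\sqrt n)$. By (B.6), $V^n\ge nJ^*-L(u)\sqrt n+o(\sqrt n)$. So the gap is at least $(L(0)-L(u))\sqrt n+o(\sqrt n)$. It is $O(\sqrt n)$ because $V^n\le nJ^*+C\rho_n$. ∎

**Proof of Corollary 4.10.** By Bernstein's theorem on polynomial approximation of analytic functions, $a\mapsto G_a(t)$ is within $O(e^{-\delta d})$ of a polynomial of degree $d$, for some $\delta>0$ and uniformly in $t$. Choose $d=O(\log n)$ so that this error is at most $1/n$. The integrands defining $H_A$ and $\Gamma_A$ are then within $O(1/n)$ of polynomials of degree at most $2d$.

Take a schedule with gap at most $1$. By Lemma A.1, some measure with at most $2d+1$ atoms has the same moments of orders $0,\dots,2d$ as its counting measure. Round the weights of this measure down to obtain a schedule with at most $2d+1$ distinct times. The two operations change $nH$ and $n\Gamma$ by $O(\log n)$ uniformly. By Propositions 4.4 and 4.6(ii), the profit changes by $O(\log n)$. ∎
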